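# The price of regretless relief distribution when trucks and drones communicate only face to face

Claude

*Autonomous unpublished manuscript*

## Abstract

In the relief distribution problem of Neugebauer, Otto and Schmidt, $k^t$ unit-speed trucks supply damaged villages, and $k^d$ surveillance drones of speed $\alpha$ help to find out which villages are damaged. A policy is *regretless* if it never finishes later than the best truck-only plan. We ask how competitive such a policy can be when vehicles exchange information only by meeting. We assume that vehicles have synchronized clocks, travel along the road network, and may turn anywhere.

Let $x=k^t/(\alpha k^d)$. For all fleets and speeds, and up to an absolute additive constant, the best competitive ratio is $2e^x$ if $e^x\le\alpha/4$ and $\alpha-\alpha^2e^{-x}/8$ otherwise. The lower bound holds on planar networks and for randomized policies. If the truck-only makespan may be exceeded by a factor $1+\varepsilon$, the best deterministic ratio, in the worst case over fleets and speeds, is $(1+o(1))/(\varepsilon\ln(1/\varepsilon))$ as $\varepsilon\to0$.

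## 1 Introduction

Disasters that create a need for relief supplies often destroy communication infrastructure too. A surveillance drone may then have to carry its observations to the trucks in person. This paper examines how that changes the guarantees a relief planner can give.

We work with the *relief distribution problem (RDP)* of Neugebauer, Otto and Schmidt [1]. Trucks and drones leave a depot to inspect villages of unknown status, and a truck must visit every damaged village. For a fixed fleet, a policy ALG is judged by its *competitive ratio* and its *worst-case drone-impact ratio*,
$$\sigma(\mathrm{ALG})=\sup_I\frac{\mathrm{ALG}(I)}{\mathrm{OPT}(I^*)},\qquad \bar\omega(\mathrm{ALG})=\sup_I\frac{\mathrm{ALG}(I)}{\mathrm{TSP}_{k^t,0}(C)}.$$
The first compares the makespan with the full-information optimum. The second compares it with the best plan in which trucks visit all villages. A policy with $\bar\omega=1$ is *regretless*.

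Two policies are analyzed in [1]. OPTIMISTIC is 2-competitive, but it can be slower than using no drones. REGRETLESS has $\bar\omega=1$ and $\sigma\le1+\alpha\lceil k^d/k^t\rceil$. They also differ in a respect not studied there: OPTIMISTIC needs to communicate only at the depot, whereas REGRETLESS sends observations to trucks on the road. This suggests our question.

> *How competitive can a regretless policy be if vehicles exchange information only when they meet?*

The answer is governed by $x=k^t/(\alpha k^d)$, the number of trucks per unit of total drone speed. A regretless policy may have to dispatch all trucks before anything is known. If their trips prove unnecessary, the drones must call them back while they continue to spread out.

We make three contributions:

- We determine the best competitive ratio of a regretless face-to-face policy up to an absolute additive constant, for all $k^t$, $k^d$ and $\alpha$. It grows like $2e^x$ and then levels off at $\alpha$.
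- We design a policy, RECALL, that attains this bound. Its drones meet only half of the trucks, and the other half learn what to do from a drone's absence. When $k^t=O(\alpha k^d)$ it has a constant ratio, a guarantee that the bound for REGRETLESS does not give even with instant transmission.
- We determine the worst case over all fleets asymptotically when a small regret $\varepsilon$ is tolerated.

Section 2 reviews related work and Section 3 states the model. Section 4 presents the results, Section 5 proves them, and Section 6 concludes.

## 2 Literature review

The closest work is [1], which introduces RDP, both ratios, and regretless policies. It assumes immediate information transmission and leaves the study of that assumption to future research. Competitive analyses of a ground vehicle assisted by a drone, with uncertainty about roads instead of demand, appear in [2, 3]. Regretlessness can be read as perfect consistency with the prediction that every village is damaged. Trade-offs of this type are studied for the Canadian traveller problem in [4].

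The contrast between wireless and face-to-face communication is a standard theme in robot evacuation [5, 6]. There, an agent that finds the exit has to fetch the others. In RDP the trucks may also have to be told to continue, and it is the regret constraint that forces them apart.

Several of our tools are borrowed. Intercepting receding targets, with a return to the origin after each, is the resupply version of the moving-target traveling salesman problem [7]. Informed vehicles act as messengers in freeze-tag [8]. Tracing chains of meetings follows Lamport [9]. The use of clocks to learn from an absent message is also due to Lamport [10] and is developed by Goren and Moses [11]. We split tours as in [12], and our extreme instance is a fan of the kind familiar from trade-offs between spanning trees and shortest-path trees [13].

To our knowledge, regretless policies under restricted communication have not been considered before.

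## 3 The relief distribution problem with face-to-face communication

### 3.1 The relief distribution problem

We follow [1]. A connected undirected graph with positive metric edge lengths has a depot $v_0$ and a nonempty set $C$ of other nodes, the villages. At time 0 the depot holds $k^t\ge1$ trucks of speed 1 and $k^d\ge1$ drones of speed $\alpha>0$. An unknown set $D\subseteq C$ is damaged, and a vehicle sees the status of a village on visiting it.

Every village must be visited by some vehicle, and every village of $D$ by a truck. The makespan is the time at which the last vehicle finally returns to the depot. We write OPT for its minimum when $D$ is known.

### 3.2 Local policies

Every vehicle knows the graph, the fleet, the policy and the time. Vehicles at the same point at the same time may share all they know. There is no other communication. The following definition makes this precise.

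**Definition 1 (local policy).** Consider the runs of a policy on one graph for two damage sets. A vehicle becomes *aware* at the first moment at which, in at least one of the two runs, it is

- at a village whose status differs between the runs, or
- at the same point as a vehicle that is already aware, called its *informant*.

Vehicles are declared aware one at a time in chronological order, so awareness can be relayed within an instant but not in a circle. The policy is *local* if, for every such pair of runs, each vehicle has the same trajectory in both runs up to and including the moment it becomes aware.

A policy in which vehicles act only on what they have seen and been told is local. Indeed, an unaware vehicle has seen the same statuses and met the same unaware vehicles in both runs. The words "in at least one of the two runs" allow a vehicle to learn from a meeting that fails to take place.

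We denote by $\sigma_\varepsilon=\sigma_\varepsilon(k^t,k^d,\alpha)$ the infimum of $\sigma(\mathrm{ALG})$ over deterministic local policies with $\bar\omega(\mathrm{ALG})\le1+\varepsilon$. A *randomized* local policy is a probability distribution over local policies, and its ratios refer to the expected makespan.

### 3.3 Discussion of assumptions

*Motion.* Vehicles move continuously, at no more than their speed, and may wait or turn in the interior of an edge. Our upper bounds use this freedom, and our lower bounds hold despite it.

*Common network.* As in [1], drones travel on the same graph as trucks. The lower bounds rely on this.

*Computation.* As in [1], policies may solve NP-hard routing problems exactly.

## 4 Overview of main results

Define
$$x=\frac{k^t}{\alpha k^d},\qquad \Phi(y)=\begin{cases}2y,&0<y\le\alpha/4,\\[2pt] \alpha-\dfrac{\alpha^2}{8y},&y>\alpha/4.\end{cases}$$

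**Theorem 1.** *There is an absolute constant $c$ such that, for all $k^t,k^d\ge1$ and $\alpha>0$,*
$$\Phi(e^x)-3\le\sigma_0\le\Phi(e^x)+c.$$
*One may take $c=5$ when $e^x\le\alpha/4$, $c=10$ when $\alpha\ge1000$, and $c=501$ in general. The lower bound also holds on planar graphs and for randomized local policies that are regretless in expectation.*

In particular, $\sigma_0=\Theta(1+\min\{\alpha,e^x\})$. Faster drones improve the full-information optimum, but they also make recalling trucks easier. The worst speed is therefore an intermediate one.

**Corollary 1.** *As $r=k^t/k^d\to\infty$, we have $\sup_\alpha\sigma_0=(1+o(1))\,r/\ln r$.*

**Theorem 2.** *As $\varepsilon\to0$,*
$$\sup_{k^t,k^d,\alpha}\sigma_\varepsilon=\frac{1+o(1)}{\varepsilon\ln(1/\varepsilon)}.$$

| Requirement on a local policy | Parameters | Best competitive ratio |
|---|---|---|
| none | all | at most 2, by OPTIMISTIC [1] |
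| regretless | $e^x\le\alpha/4$ | $2e^x+O(1)$ |
| regretless | $e^x>\alpha/4$ | $\alpha-\alpha^2e^{-x}/8+O(1)$ |
| regretless | worst speed, $r\to\infty$ | $(1+o(1))\,r/\ln r$ |
| $\bar\omega\le1+\varepsilon$ | worst fleet and speed, $\varepsilon\to0$ | $(1+o(1))/(\varepsilon\ln(1/\varepsilon))$ |

*Table 1: Overview of main results.*

The exponential has a simple origin. Catching a receding truck and returning to the depot multiplies the elapsed time by
$$\rho=\frac{\alpha+1}{\alpha-1}\approx e^{2/\alpha}.$$
Each drone need only catch
$$q=\left\lceil \frac{k^t}{2k^d}\right\rceil$$
trucks, because its absence informs equally many others. This takes time about $\rho^q\approx e^x$, and the last truck needs as long again to drive home. The second branch of $\Phi$ arises because trucks that get close to their villages can be reached more quickly from the far end.

## 5 Competitive ratio analysis

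After some notation (Section 5.1), we define RECALL (Section 5.2). We then prove the upper bounds (Section 5.3), match them with an extreme instance (Section 5.4), and treat positive regret (Section 5.5).

### 5.1 Notation and basics

Let $h(p)$ be the distance from the depot to a point $p$, called its *height*. As in [1], $\mathrm{TSP}_{m,n}(W)$ is the least makespan in which $m$ trucks and $n$ drones can visit $W$ and return. Put $T=\mathrm{TSP}_{k^t,0}(C)$, and let $S^*$ be an optimal solution for $\mathrm{TSP}_{k^t,k^d}(C)$.

**In all upper-bound proofs, lengths are scaled so that $S^*$ has makespan 1.** Its truck tours then have length at most 1, and its drone tours have length at most $\alpha$.

**Lemma 1** ([1, Lemmata 1 and 2]). *We have $\mathrm{OPT}\ge\max\{1,\mathrm{TSP}_{k^t,0}(D)\}$. If $k^t\ge k^d$, then $T\le1+\alpha$.*

The policy TRUCKONLY drives an optimal truck-only solution. It is local and regretless, and its ratio is at most $T$. Hence
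$$\sigma_0\le1+\alpha\qquad\text{if }k^t\ge k^d.\tag{1}$$

**Lemma 2.** *For $\alpha\ge3$:*

1. $2/\alpha\le\ln\rho\le2/\alpha+1/\alpha^3\le3/\alpha$;
2. $e^x\le\rho^q$, *and $\rho^q\le e^{x+3/\alpha}$ if $x\le\alpha$;*
3. $\Phi$ *is increasing, and $\Phi(ye^u)\le\Phi(y)+\alpha u/2$ for $u\ge0$.*

*Proof.* Part 1 follows from $\ln\rho=2\sum_{j\ge0}\alpha^{-2j-1}/(2j+1)$. Part 2 follows from part 1 and $\alpha x/2\le q\le\alpha x/2+1$. For part 3, $\Phi$ is continuous and $0<y\Phi'(y)\le\alpha/2$ on both branches. ∎

### 5.2 The policy RECALL

**Definition 2 (schedule, recall procedure).** A *schedule with makespan $T'$* consists of $k^t$ truck trajectories that start at the depot, together visit every village, and stay at the depot from time $T'$ on.

Suppose the trucks are following a schedule, and at time 1 all drones are at the depot and know a command, *go* or *stop*. A *recall procedure with deadline $\Delta\ge1$* is a rule, using only face-to-face communication, such that:

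- on *go*, the trucks keep to the schedule and all drones are at the depot at time $\Delta$;
- on *stop*, all vehicles are at the depot at time $\Delta$.

Given a schedule and a recall procedure, RECALL works as follows. If $T'\le\Delta+1$, the trucks follow the schedule and the drones stay home. Otherwise there are two stages.

- *[First stage: Exploration.]* The trucks start the schedule. The drones fly their tours of $S^*$ and meet at the depot at time 1. Let $D^d$ be the set of damaged villages on these tours, and let $B=\mathrm{TSP}_{k^t,0}(D^d)$.
- *[Second stage: Decision.]* The drones run the recall procedure, with *stop* if $\Delta+1+B\le T'$ and *go* otherwise. After *stop*, the trucks learn $D^d$ at the depot at time $\Delta$. They then drive the truck tours of $S^*$, followed by optimal tours for $D^d$.

**Lemma 3.** *RECALL is local and feasible. Its makespan is at most $T'$ and at most $(\Delta+2)\,\mathrm{OPT}$.*

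*Proof.* Vehicles use only their own observations and what they learn at meetings. If the schedule is completed, the trucks visit all villages. After *stop*, every village is visited on a tour of $S^*$, and trucks also visit those that the drones found damaged.

If the drones stay home, the makespan is at most $T'\le\Delta+1$. After *stop*, it is at most $\Delta+1+B\le T'$. After *go*, it is at most $\max\{T',\Delta\}=T'<\Delta+1+B$. Lemma 1 gives $\max\{1,B\}\le\mathrm{OPT}$. ∎

If the command could be broadcast, $\Delta=2$ would be a valid deadline for every fleet. The growth in Theorem 1 thus comes entirely from having to deliver one bit in person.

An *appointment* for a truck is a time $t\ge1$ together with the truck's scheduled position at $t$. A *timetable* gives each drone two lists of appointments, a *go list* and a *stop list*, subject to two conditions:

- Starting from the depot at time 1, the drone can keep all appointments on either one of its lists.
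- Every truck that is away from the depot at time 1 has exactly one appointment.

**Lemma 4.** *Let $\alpha\ge1$. A timetable whose appointments all occur by time $t^*\ge1$ yields a recall procedure with deadline $2t^*$.*

*Proof.* Trucks at the depot at time 1 hear the command there. Each drone serves the list named by the command and then flies home.

A truck that finds its drone at its appointment is told the command. If the drone is absent, the truck infers that the command is the opposite of the name of its list. On *stop*, it drives home at once. An appointment at time $t$ has height at most $t$, so every returning vehicle is home by $2t^*$. ∎

### 5.3 Upper bounds on $\sigma_0$

Lemma 5 gives the first branch of $\Phi$, Lemma 6 covers slow or plentiful drones, and Lemma 7 gives the second branch.

**Lemma 5.** *Let $\alpha>1$. For any schedule, a drone leaving the depot at time 1 can keep appointments with any $j$ trucks and be back by time $\rho^j$.*

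*Consequently, if at most $n$ trucks are away at time 1, there is a recall procedure with deadline $2\rho^{\lceil n/(2k^d)\rceil}$. In particular, $\sigma_0\le2\rho^q+2$.*

*Proof.* Suppose the drone is at the depot at time $t$. At time $t'=\alpha t/(\alpha-1)$, any given truck has height at most $t'=\alpha(t'-t)$. The drone can meet it then and be back by $t'+t'/\alpha=\rho t$. Repeating this proves the first claim.

Distribute the $n$ trucks evenly over the $2k^d$ lists and apply Lemma 4. The last claim follows from Lemma 3 with an optimal truck-only schedule. ∎

**Lemma 6.** *If $\alpha<3$ or $k^t\le k^d$, then $\sigma_0\le11$.*

*Proof.* See Appendix A. ∎

**Lemma 7.** *If $\alpha\ge1000$ and $\alpha/4<e^x<\alpha^2$, then $\sigma_0\le\Phi(e^x)+10$.*

*Proof.* Here $k^t>k^d$, so $T\le\alpha+1$. Set
$$q_1=\lfloor\log_\rho(\alpha/4)\rfloor,\qquad q_2=q-q_1,\qquad t^*=\frac{\alpha+5}{2}-\frac\alpha4\rho^{-q_2}.$$
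Since $\rho^q\ge e^x>\alpha/4$, we have $q_2\ge1$ and $t^*>\alpha/4$. Using $\rho^{q_1}>\alpha/(4\rho)$ and Lemma 2,
$$2t^*+2\le\alpha+7-\frac{\alpha^2}{8\rho^{q+1}}=\Phi(\rho^{q+1})+7\le\Phi(e^x)+10.$$
If $T\le2t^*+2$, use TRUCKONLY. So assume $T>2t^*+2$, which implies $T>\alpha/2$. By Lemmata 3 and 4, it suffices to find a schedule with makespan $T$ and a timetable that ends by $t^*$.

*Step 1: The schedule.* Call a village *distant* if its height exceeds $T/2-1$. Distant villages lie on drone tours of $S^*$, because $T/2-1>1/2$.

Among the truck-only solutions with makespan $T$, choose one with the fewest nontrivial tours, and let the trucks drive them without waiting. We claim that at most $\alpha k^d$ of these tours contain no distant village. By minimality, it suffices to cover all non-distant villages with at most $\alpha k^d$ tours of length at most $T$.

- Cut each drone tour of $S^*$ into $\lceil\alpha/2\rceil$ pieces of length at most 2. The non-distant villages of a piece can be visited by a tour of length at most $2(T/2-1)+2=T$.
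- Concatenate the truck tours of $S^*$ in groups of $\lfloor T\rfloor\ge\alpha/3$. This gives at most $\lceil3xk^d\rceil\le(6\ln\alpha+1)k^d$ tours.

The total is at most $(\alpha/2+2+6\ln\alpha)k^d\le\alpha k^d$, which proves the claim.

For each truck whose tour contains a distant village, choose one as its *anchor*, and assign the truck to a drone tour of $S^*$ through that anchor. The truck reaches its anchor between times $T/2-1$ and $T/2+1$. Put $H=(\alpha+3)/2\ge T/2+1$. Since $t^*<T/2-1$,
$$\text{at every time }t\le t^*,\text{ the truck is within distance }H-t\text{ of its anchor.}\tag{2}$$

*Step 2: The lists.* A *batch* consists of $q_2$ anchored trucks assigned to the same drone tour. Form disjoint batches until there are $2k^d$ of them or no further batch exists. We claim that at most $2k^dq_1$ trucks with nontrivial tours are left over.

If there are $2k^d$ batches, this follows from $k^t\le2k^dq$. Otherwise, fewer than $q_2$ anchored trucks remain per drone tour, so at most $(\alpha+q_2)k^d$ trucks are left over. It then suffices to check $\alpha+q\le3q_1$. Lemma 2 gives $\ln\rho\le2.01/\alpha$, and for $\alpha\ge1000$,
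$$\alpha+q\le\alpha(1+\ln\alpha)+1\le1.49\,\alpha\ln(\alpha/4)-3\le3q_1.$$
Each of the $2k^d$ lists now receives at most $q_1$ leftover trucks and at most one batch.

*Step 3: The appointments.* By Lemma 5, the drone can meet the leftover trucks of a list and be home by $\rho^{q_1}\le\alpha/4$. At time $\alpha/4$ it starts along the drone tour of the batch. It interrupts this flight for one excursion per truck, starting from that truck's anchor.

Suppose an excursion starts at time $H-u$. By (2), the drone can meet the truck $u/(\alpha+1)$ time units later, at distance at most $\alpha u/(\alpha+1)$ from the anchor. It can be back at time $H-u+2u/(\alpha+1)=H-u/\rho$.

Initially $u=H-\alpha/4>\alpha/4$. Each of the $q_2$ excursions divides $u$ by $\rho$, and the flights along the tour reduce $u$ by at most 1 in total. Hence $u\ge(\alpha/4)\rho^{-q_2}-1=H-t^*$ throughout, and $H-t^*>2$. All appointments therefore occur by $t^*$, which also justifies each use of (2). ∎

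*Proof of the upper bounds in Theorem 1.* If $e^x\le\alpha/4$, then $\alpha>4$, and Lemmata 2 and 5 give
$$\sigma_0\le2e^{x+3/\alpha}+2\le2e^x+\tfrac\alpha2(e^{3/\alpha}-1)+2\le2e^x+5.$$
Now let $e^x>\alpha/4$, so that $\Phi(e^x)>\alpha/2$. If $k^t\le k^d$, then $\alpha<1000$ and Lemma 6 applies. Otherwise (1) gives $\sigma_0\le\Phi(e^x)+501$ when $\alpha<1000$, and $\sigma_0\le\Phi(e^x)+9/8$ when $e^x\ge\alpha^2$. Lemma 7 covers the remaining case. ∎

### 5.4 Lower bounds for any local policy

**Definition 3 (fan).** For $0<\delta\le2R$, the planar graph $\mathcal F(R,\delta)$ has villages $z_1,\dots,z_{k^t}$, *spokes* $\{v_0,z_i\}$ of length $R$, and edges $\{z_i,z_{i+1}\}$ of length $\delta$.

On the fan, $T=2R$. If $D=\emptyset$, one drone can visit all villages, so
$$\mathrm{OPT}\le(2R+k^t\delta)/\alpha.\tag{3}$$

Let $\alpha>1$ and $s_0=2R/(\alpha+1)$. Fix a permitted delay $\lambda$ with $0\le\lambda<\min\{\delta,s_0\}$. Put $M=(R-\lambda)/2$, and for $\lambda<s<R$ define
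$$\Psi(s)=\begin{cases}s-\lambda,&s-\lambda\le M,\\ M^2/(R-s),&s-\lambda>M.\end{cases}$$
This is an increasing bijection onto $(0,\infty)$, and it satisfies
$$\Psi(s)\ge s-\lambda,\qquad (\ln\Psi)'(s)=\max\Big\{\frac1{s-\lambda},\frac1{R-s}\Big\}.\tag{4}$$

**Lemma 8.** *Define $t^*$ by $\Psi(t^*)=\rho^{q-1}(s_0-\lambda)$. If a local policy has makespan at most $2R+\lambda$ on the fan for $D=C$, then its makespan for $D=\emptyset$ is at least $2t^*-\lambda$.*

*Proof.* We apply Definition 1 to these two runs.

*Step 1: The trucks must spread out.* Consider the run with $D=C$. A truck that visits two villages needs time at least $2R+\delta>2R+\lambda$. So each truck visits exactly one village, say truck $i$ visits $z_i$, and it gets there between times $R$ and $R+\lambda$.

Until it arrives, its height at time $t$ is at least $t-\lambda$. In particular, it does not return to the depot after time $\lambda$ before reaching $z_i$. Thus, at every time $t\in(\lambda,R)$, truck $i$ is on spoke $i$ at height at least $t-\lambda$.

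*Step 2: Awareness requires a drone on the spoke.* Say that a drone makes a *contact* on spoke $i$ at time $s\in[s_0,R)$ if it is on that spoke at a height in $[s-\lambda,s]$. Suppose truck $i$ becomes aware at time $\tau<R$. We show that, in one of the runs, some drone makes a contact on spoke $i$ by time $\tau$.

Follow informants backwards from truck $i$ to a vehicle that became aware at a village. Each vehicle in this chain has the same position in both runs when it becomes aware. Their trajectory pieces, each taken from the run in which the next meeting occurs, therefore join into a continuous path from a village to truck $i$.

No truck reaches a village before time $R$, so the first vehicle of the chain is a drone. Let the last drone of the chain inform its successor, a truck, at time $s$ and point $p$. Then $h(p)\le s$.

The path starts no earlier than $R/\alpha$ and has speed at most $\alpha$. Hence
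$$s\ge\frac{R+(R-h(p))}{\alpha}\ge\frac{2R-s}{\alpha},$$
that is, $s\ge s_0>\lambda$.

From time $s$ on, the path follows trucks. It has speed at most 1, and its height at time $t$ is at most $t<R$. By Step 1, it ends on spoke $i$ at height at least $\tau-\lambda$. Its height at each $t\in[s,\tau]$ is therefore at least $t-\lambda>0$. So it meets neither the depot nor a village, and it stays on spoke $i$. In particular, the last drone makes a contact at $(s,p)$.

*Step 3: Contacts are far apart in time.* Suppose one drone, in one run, makes contacts on different spokes at times $s\le s'$. In between it must pass through the depot or a village, so
$$\alpha(s'-s)\ge\min\{s+s'-2\lambda,\ 2R-s-s'\}.$$
Equivalently, $(s'-\lambda)/(s-\lambda)\ge\rho$ or $(R-s)/(R-s')\ge\rho$. Integrating the derivative in (4) gives $\Psi(s')\ge\rho\,\Psi(s)$ in both cases.

*Step 4: Counting.* Suppose all trucks become aware before $t^*$. By Step 2, all $k^t$ spokes receive a contact before $t^*$. There are only $2k^d$ pairs of a drone and a run, so one pair accounts for contacts on $q$ different spokes. By Step 3 and (4), the last of them occurs at a time $s$ with
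$$\Psi(s)\ge\rho^{q-1}\Psi(s_0)\ge\Psi(t^*).$$
This contradicts $s<t^*$.

Some truck therefore has the same trajectory in both runs up to time $t^*$. For $D=\emptyset$ it is then at height at least $t^*-\lambda$, and it cannot be home before $2t^*-\lambda$. ∎

*Proof of the lower bound in Theorem 1.* For $\alpha<3$ the claim is trivial, since $\Phi<\alpha$. Otherwise take $R=\alpha/2$ and $\lambda=0$. Then $2\Psi^{-1}=\Phi$ and $s_0=\alpha/(\alpha+1)\ge1/\rho$. Letting $\delta\to0$ in (3), Lemmata 8 and 2 give
$$\sigma_0\ge\Phi\Big(\frac{\alpha}{\alpha+1}\rho^{q-1}\Big)\ge\Phi(\rho^{q-2})\ge\Phi(e^x)-3.\tag{5}$$

For $D=C$, no policy finishes before $T$. A randomized policy that is regretless in expectation therefore finishes at $T$ almost surely on this instance. Lemma 8 then applies to almost every realization, and the same bound follows. ∎

The first inequality in (5) is informative for small fleets too. With ten trucks, one drone and $\alpha=4$, it gives $\sigma_0>3.67$, whereas OPTIMISTIC is 2-competitive.

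*Proof of Corollary 1.* We have $x=r/\alpha$ and $\Phi(e^x)\le\min\{\alpha,2e^{r/\alpha}\}$. Fix $\eta>0$. If $\alpha\ge(1+\eta)r/\ln r$, the second term is at most $2r^{1/(1+\eta)}=o(r/\ln r)$. Otherwise the first term is below $(1+\eta)r/\ln r$.

Conversely, for $\alpha=r/\ln r$ and large $r$, we have $\Phi(e^x)=\alpha(1-1/(8\ln r))$. Apply Theorem 1. ∎

### 5.5 Policies with small regret

Lemmata 9 and 10 together prove Theorem 2. Throughout, $L=\ln(1/\varepsilon)$.

**Lemma 9.** *Fix $\eta\in(0,1]$. For all sufficiently small $\varepsilon$, every fleet and speed satisfies $\sigma_\varepsilon\le K:=(1+\eta)/(\varepsilon L)$.*

*Proof.* By Lemma 6 we may assume $k^t>k^d$. On graphs with $T\le K$, use TRUCKONLY. Otherwise $T>K$, and Lemma 1 gives $\alpha>K-1$.

Cut the drone tours of $S^*$ into $n_0=k^d\lceil\alpha L/(1+\eta)\rceil$ pieces, each of length at most $(1+\eta)/L<\varepsilon T$. Every village has height at most $T/2$. A truck can therefore visit the villages of one piece and return within time $(1+\varepsilon)T$. We choose a schedule as follows.

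- If $k^t\le(1+\eta/2)n_0$, take an optimal truck-only schedule.
- Otherwise, $n_0$ trucks serve one piece each. The other trucks, of which there are at least $\eta k^t/3$, wait at the depot until time 1 and then share the truck tours of $S^*$. They finish by $1+\lceil3/\eta\rceil<T$, provided $\varepsilon$ is small.

In both cases the makespan is at most $(1+\varepsilon)T$, and at most $n=(1+\eta/2)n_0$ trucks are away at time 1. By Lemma 2, uniformly over $\alpha>K-1$,
$$\Big\lceil\frac{n}{2k^d}\Big\rceil\ln\rho\le(1+o(1))\,\frac{1+\eta/2}{1+\eta}\,L.$$
By Lemmata 3 and 5, RECALL has ratio at most $2\varepsilon^{-\theta}+2$ for some $\theta<1$ that depends only on $\eta$. This is at most $K$ for small $\varepsilon$. ∎

**Lemma 10.** *For small $\varepsilon$ there are $k^t$ and $\alpha$ with $\sigma_\varepsilon(k^t,1,\alpha)\ge(1-o(1))/(\varepsilon L)$.*

*Proof.* Take $k^d=1$ and
$$\alpha=\frac1{2\varepsilon}-1,\qquad k^t=2+2\lceil\log_\rho(L/\varepsilon)\rceil,\qquad R=\frac12,\qquad\lambda=\varepsilon,\qquad\delta=\Big(1+\frac1L\Big)\varepsilon.$$
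Then $T=1$ and $s_0=2\varepsilon$, so Lemma 8 applies to every local policy with $\bar\omega\le1+\varepsilon$.

We have $\Psi(t^*)\ge L$ and $M\le1/4$, hence $t^*\ge1/2-1/(16L)$. The makespan for $D=\emptyset$ is therefore at least $1-o(1)$. On the other hand, $k^t\le\alpha(L+\ln L)+4$, so (3) gives $\mathrm{OPT}\le(1+o(1))\varepsilon L$. ∎

## 6 Conclusions and future research directions

Without long-range communication, drones serve as messengers as well as scouts, and the second duty limits a regretless policy. When $k^t=O(\alpha k^d)$, a constant competitive ratio remains possible. Beyond that point the ratio grows exponentially in $k^t/(\alpha k^d)$ until it approaches $\alpha$. Once $k^t\ge2\alpha k^d\ln\alpha$, leaving the drones at the depot is optimal up to an additive constant in the worst case, provided $k^t\ge k^d$.

Several questions remain. We have not optimized the additive constant, which is large for moderate $\alpha$ on the second branch of $\Phi$. Theorem 2 concerns the worst fleet and does not determine $\sigma_\varepsilon$ for each fleet. Finally, drones that fly straight across the plane could move between trucks faster than the fan allows, so that model needs its own analysis.

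## Appendix A: Proof omitted in the main text

**Lemma 6.** *If $\alpha<3$ or $k^t\le k^d$, then $\sigma_0\le11$.*

*Proof.* If $\alpha\ge3$ and $k^t\le k^d$, then $q=1$ and $\rho\le2$, so Lemma 5 gives $\sigma_0\le6$. If $\alpha<3$ and $k^t\ge k^d$, then (1) gives $\sigma_0\le4$. It remains to treat $\alpha<3$ and $k^t<k^d$, where each truck can have its own drone. By Lemma 3, a deadline of 9 suffices.

Put $\beta=\max\{1,\alpha\}$. Every village lies on a tour of $S^*$ and so has height at most $\beta/2$. Take an optimal truck-only schedule that uses shortest paths between consecutive nodes. Each such path has length at most $\beta$, so every scheduled position has height at most $\beta$.

If $\alpha\ge1$, each drone can reach its truck's position at time 2. Lemma 4 then gives deadline 4.

Now let $\alpha<1$. Call a truck *remote* if its height exceeds $\alpha/2$ throughout the interval $[2,6]$. During this interval, a remote truck visits no village on a drone tour of $S^*$. Every village it visits then lies on a truck tour of $S^*$.

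Suppose at least $k^t/2$ trucks are remote. We change their trajectories on $[2,6]$. Each returns to the depot, drives at most two truck tours of $S^*$, and moves to its scheduled position for time 6, where it waits. This takes at most $1+2+1=4$ time units, and together these trucks can drive all truck tours of $S^*$.

The new schedule still visits all villages, has makespan $T$, stays at height at most 1, and has no remote truck. We may therefore assume that fewer than half of the trucks are remote.

On *go*, the drones stay home. On *stop*, each non-remote truck is met by its drone during $[2,6]$ at a point of height at most $\alpha/2$, which the drone can reach in time $1/2$. Both are home by time $6.5$.

Each remote truck is then assigned a different non-remote truck as a messenger. The messenger meets it at its scheduled position at time $7.5$, and both are home by $8.5$. ∎
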